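\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{center}
{\Large\bf Wasserstein Convergence of Accelerated Stochastic Gradient:\\ A Correction and a Short Proof}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main theorem of Can, G\"urb\"uzbalaban and Zhu (2019) gives an explicit linear rate, in the 1-Wasserstein distance, at which Nesterov's method with noisy gradients approaches its stationary distribution. We show that the theorem is false as printed, so it cannot be proved at its stated strength. We then give a short, self-contained proof of a corrected version. The Wasserstein bound holds with exactly the original rate and constants once the overlap hypothesis on the noise is imposed on two steps instead of one. Under the original one-step hypothesis with parameter $\eta$, and a variance bound four times smaller, we obtain the complexity $O((\sqrt\kappa+\eta^{-2})\log(1/\varepsilon))$, where $\kappa\ge\eta^{-2}$ is the condition number. The term $\eta^{-2}$ is necessary for general unbiased oracles of bounded variance. Existence and uniqueness of the stationary distribution, the suboptimality bound, and the weighted 2-Wasserstein contraction for quadratics need no change of hypotheses.
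\end{abstract}

\section{Introduction}

Momentum methods are often run with gradients estimated from data. A common model for such an estimate $\hat\nabla f$ is
\[
\textbf{(H1)}\quad \E[\hat\nabla f(x)\mid x]=\nabla f(x),
\qquad
\textbf{(H2)}\quad \E\big[\|\hat\nabla f(x)-\nabla f(x)\|^2\mid x\big]\le\sigma^2 .
\]
With a constant stepsize the iterates keep fluctuating, so one asks how quickly their distribution settles. Dieuleveut, Durmus and Bach \cite{DDB} answered this for stochastic gradient descent. For the accelerated gradient (AG) method \cite{Nes}, one hopes that the noiseless complexity $O(\sqrt\kappa\log(1/\varepsilon))$ carries over.

Can, G\"urb\"uzbalaban and Zhu state such a result for the accelerated stochastic gradient (ASG) method \cite[Theorem 13 and Proposition 14]{CGZ}. Their argument combines a drift estimate from \cite{AFGO}, a one-step minorization, the Harris theorem of Hairer and Mattingly \cite{HM}, and Kantorovich--Rubinstein duality. The minorization fails. The state of ASG is the pair $(x_k,x_{k-1})$, and one step copies $x_k$ into the next state without noise. States with different first coordinates therefore have mutually singular transition laws.

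We know of no later proof or correction. Wu \cite{Wu} proves contraction of ASG by synchronous coupling, under restrictions on the stepsize and momentum. Sharma \cite{Sha} proves geometric ergodicity and accelerated energy decay for a related sampler, with accelerated mixing for quadratic potentials.

\textbf{Contributions:}
First, for quadratics we observe that the Lyapunov function of deterministic AG is the square of a norm in which the iteration contracts. This reduces the proof of \cite[Theorem 4]{CGZ} to one paragraph.

Second, for general strongly convex objectives we prove the corrected theorem (Theorem \ref{thm:main} and Proposition \ref{prop:acc}). We separate the noiseless step from the noise and use one smoothness inequality for the Lyapunov function. This inequality yields both the drift estimate and the passage from one step to two. The contraction then comes from the identity $|a-b|=a+b-2\min(a,b)$ applied to transition densities. No ergodic theorem, duality theorem or matrix inequality with noise terms is used.

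Third, we show by two examples that a correction is needed (Proposition \ref{prop:counter}).

Several ideas are borrowed. The weighted distance and the split between small and large Lyapunov values come from \cite{HM}. Reduction to pairs of point masses goes back to Dobrushin \cite{Dob}. The closest argument to our Lemma \ref{lem:contract} is that of Ca\~nizo and Mischler \cite{CM}, who prove Harris' theorem directly on measures under a pairwise overlap condition. Taking two steps is a standard remedy for degenerate noise; see \cite{MSH} and \cite[Lemma 3.2]{Sha}. What we add is the recovery of the constants of \cite{CGZ}, the overlap estimate in Theorem \ref{thm:main}(iii), and the examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $f:\R^d\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu<L$, and $\kappa=L/\mu$. We translate so that the minimizer is $0$ and $f(0)=0$. We write $\nu(V)=\int V\,d\nu$. The Euclidean 1-Wasserstein distance is $\W_1$. For positive definite $S$, the 2-Wasserstein distance for the norm $\|\xi\|_S=(\xi^TS\xi)^{1/2}$ is $\W_{2,S}$.

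\subsection{AG method}
With stepsize $\alpha>0$ and momentum $\beta>0$, one AG step is the map
\[
T(\xi)=(y-\alpha\nabla f(y),\,x),\qquad \xi=(x,x^-),\quad y=(1+\beta)x-\beta x^- .
\]
Fix $\rho\in[0,1)$ and a positive semidefinite $2\times2$ matrix $\tilde P$ with $\tilde P(2,2)\ne0$. Set
\[
P=\tilde P\otimes I_d,\qquad V(\xi)=\xi^TP\xi+f(x).
\]
We assume the matrix inequality of Hu and Lessard \cite{HL}, as \cite{CGZ} do. Written with quadratic forms, it says that for all $\xi\in\R^{2d}$ and $w\in\R^d$, with $\zeta=(y-\alpha w,x)$,
\begin{equation}\label{eq:lmi}
\zeta^TP\zeta-\rho\,\xi^TP\xi\le\rho\,\ell(x)+(1-\rho)\,\ell(0),
\end{equation}
where $\ell(z)=w^T(z-y)+\frac\mu2\|z-y\|^2+\alpha(1-\frac{L\alpha}2)\|w\|^2$.

\begin{theorem}[\cite{HL}]\label{thm:HL}
Inequality \eqref{eq:lmi} implies $V(T\xi)\le\rho V(\xi)$ for all $\xi$. It holds for the standard parameters
\begin{equation}\label{eq:std}
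\alpha=\frac1L,\quad \beta=\frac{1-s}{1+s},\quad \rho=1-s,\quad
\xi^TP\xi=\frac L2\|x-(1-s)x^-\|^2,\quad\text{where } s=\kappa^{-1/2}.
\end{equation}
\end{theorem}

Appendix \ref{app:A} includes a proof. The matrix $\tilde P+\operatorname{diag}(\mu/2,0)$ has determinant $\det\tilde P+\frac\mu2\tilde P(2,2)>0$. Its least eigenvalue $\hat c_0$ is therefore positive, and strong convexity gives
\begin{equation}\label{eq:coercive}
V(\xi)\ge\hat c_0\|\xi\|^2 .
\end{equation}
ASG adds an error $\varepsilon_{k+1}$ to the gradient, so $\xi_k=(x_k,x_{k-1})$ satisfies
\[
\xi_{k+1}=T(\xi_k)-(\alpha\varepsilon_{k+1},0).
\]

\begin{assumption}\label{ass:noise}
Given the past, the law of $\varepsilon_{k+1}$ is a fixed function of $\xi_k$. It has mean zero and second moment at most $\sigma^2$.
\end{assumption}

This is \textbf{(H1)--(H2)} together with the time-homogeneous Markov property used in \cite{CGZ}, and it is in force from now on. That paper also calls the noise stationary, which our proofs do not need. We denote the transition kernel by $\cP$ and the law of $\xi_k$ by $\nu_k=\cP^k\nu_0$, and we assume $\nu_0(V)<\infty$.

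\section{Special case: strongly convex quadratics}\label{sec:quad}

Let $f(x)=\frac12x^TQx$ and $S=P+\operatorname{diag}(Q/2,0)$. Then $T$ is linear and $V=\|\cdot\|_S^2$, so Theorem \ref{thm:HL} is already a contraction estimate.

\begin{theorem}[{\cite[Theorem 4]{CGZ}}]\label{thm:quad}
If $f$ is quadratic and the noise is i.i.d.\ and independent of $\xi_0$, then ASG has a unique stationary distribution $\pi$, and
\[
\W_{2,S}^2(\nu_k,\pi)\le\rho^k\,\W_{2,S}^2(\nu_0,\pi)\qquad(k\ge0).
\]
For the parameters \eqref{eq:std}, the rate is $\rho=1-1/\sqrt\kappa$.
\end{theorem}

\begin{remark}
The first display of \cite[Theorem 4]{CGZ} omits the squares, although its second display and its proof have them. They are needed. For $d=1$, $Q=\mu$ and \eqref{eq:std}, the map $T$ has a Jordan block of size two with eigenvalue $\rho$. If $\nu_0$ is $\pi$ translated by a generic vector $v$, then $\W_{2,S}(\nu_k,\pi)=\|T^kv\|_S$ has order $k\rho^k$.
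\end{remark}

\section{Strongly convex smooth optimization}\label{sec:main}

We return to general $f$. As in \cite{CGZ}, we assume that $x_{k+1}$ given $\xi_k=\xi$ has a positive, jointly continuous density $p(\xi,x)$. Define
\[
c=\frac L2+\tilde P(1,1),\qquad K=c\,\alpha^2\sigma^2,\qquad
d_\psi(\nu,\nu')=\int(1+\psi V)\,d|\nu-\nu'| .
\]
For $\eta\in(0,1)$ and $R>0$, the constants of \cite{CGZ} are
\[
\psi=\frac{\eta}{2K},\qquad c_0=\min\{\hat c_0\psi,1\},\qquad
\bar\eta=\min\left\{\frac\eta2,\ \Big(\frac{1-\rho}2-\frac KR\Big)\frac{R\eta}{4K+R\eta}\right\}.
\]
Note that $\bar\eta>0$ exactly when $R>2K/(1-\rho)$. Theorem 13 of \cite{CGZ} assumes that, for some $M>0$,
\begin{equation}\label{eq:one}
\int_{\|x\|\le M}p(0,x)\,dx\ge\sqrt\eta,
\qquad
\inf_{V(\xi)\le R,\ \|x\|\le M}\frac{p(\xi,x)}{p(0,x)}\ge\sqrt\eta .
\end{equation}
It asserts that there is a unique stationary distribution $\pi$ and that
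\begin{equation}\label{eq:claim}
\W_1(\nu_k,\pi)\le c_0^{-1}d_\psi(\nu_k,\pi)\le(1-\bar\eta)^k\,c_0^{-1}d_\psi(\nu_0,\pi).
\end{equation}
Proposition 14 there takes the parameters \eqref{eq:std}, $\eta=\kappa^{-1/2}$ and $\sigma^2\le RL/(4\sqrt\kappa)$, and asserts \eqref{eq:claim} with the rate $1-1/(8\sqrt\kappa)$.

\subsection{Accelerated linear convergence of ASG}\label{sec:positive}

After two steps the whole state has a density. Starting from $\xi=(x_0,x_{-1})$, it is
\[
q\big(\xi,(x_2,x_1)\big)=p(\xi,x_1)\,p\big((x_1,x_0),x_2\big).
\]
We measure the overlap of these densities by
\[
\omega(R)=\inf_{V(\xi)+V(\xi')\le R}\ \int\min\{q(\xi,\zeta),q(\xi',\zeta)\}\,d\zeta .
\]
By \eqref{eq:coercive} the set $\{V\le R\}$ is compact. Hence $q$ has a positive minimum on $\{V\le R\}\times\{\|\zeta\|\le1\}$, and $0<\omega(R)\le1$ for every $R>0$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
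\item[(i)] ASG has a unique stationary distribution $\pi$. Moreover,
\[
\pi(V)\le\frac K{1-\rho},\qquad \E f(x_k)\le\rho^k\nu_0(V)+\frac K{1-\rho}.
\]
\item[(ii)] If $R>2K/(1-\rho)$ and $\omega(R)\ge2\eta$, then for every $k\ge0$,
\begin{equation}\label{eq:main}
\W_1(\nu_k,\pi)\le(2c_0)^{-1}d_\psi(\nu_k,\pi)\le(1-\bar\eta)^k\,c_0^{-1}d_\psi(\nu_0,\pi).
\end{equation}
For even $k$, \eqref{eq:claim} also holds as written.
\item[(iii)] The one-step hypothesis \eqref{eq:one} implies $\omega(R/4)\ge\eta\,(\eta-8K/R)$.
\end{enumerate}
\end{theorem}

The Wasserstein bound in \eqref{eq:main} is identical to the one in \eqref{eq:claim}. We next specialize to the standard parameters.

\begin{proposition}\label{prop:acc}
For the parameters \eqref{eq:std},
\[
\E f(x_k)\le(1-1/\sqrt\kappa)^k\,\nu_0(V)+\sqrt\kappa\,\sigma^2/L .
\]
\begin{enumerate}
\item[(i)] If $\omega(R)\ge2\eta$ and $\sigma^2\le RL/(4\sqrt\kappa)$, then \eqref{eq:main} holds with $\psi=\eta L/(2\sigma^2)$ and with $\bar\eta$ replaced by $1/(4\sqrt\kappa+4\eta^{-1})$. For $\eta=\kappa^{-1/2}$ the rate is $1-1/(8\sqrt\kappa)$.
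\item[(ii)] If \eqref{eq:one} holds with $\eta\ge\kappa^{-1/2}$ and $\sigma^2\le RL/(16\sqrt\kappa)$, then \eqref{eq:main} holds with $\psi=\eta^2L/(8\sigma^2)$, the corresponding $c_0$, and $\bar\eta$ replaced by $1/(4\sqrt\kappa+16\eta^{-2})$. For $\eta=\kappa^{-1/4}$ the rate is $1-1/(20\sqrt\kappa)$.
\end{enumerate}
\end{proposition}

Here, as in \cite{CGZ}, the admissible $R$ depends on the law of the noise. The variance bounds are thus joint conditions on $f$ and the noise, and rescaling the noise need not make them true.

\subsection{Necessity of the correction}\label{sec:negative}

\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item[(i)] If $\nu_0=\delta_0$, then $d_\psi(\nu_1,\pi)>d_\psi(\nu_0,\pi)$. Hence \eqref{eq:claim} fails whenever $\bar\eta>0$. This includes instances with i.i.d.\ Gaussian noise that meet every hypothesis of \cite[Theorem 13 and Proposition 14]{CGZ}.
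\item[(ii)] Let $d=L=1$, $f(x)=x^2/2$, $\kappa\ge9$ and $0<\eta\le1/10$, and use the parameters \eqref{eq:std}. There is an oracle satisfying \textbf{(H1)--(H2)} with $\sigma=101$, for which $p$ is positive and continuous and \eqref{eq:one} holds for every $R$, such that
\[
\max_{\xi_0\in\{(10,10),\,(100,100)\}}\W_1(\cP^k\delta_{\xi_0},\pi)\ge17
\qquad\text{for all } k\le\frac1{10\eta^2}.
\]
For $\eta=\kappa^{-1/2}$ and large $\kappa$, this contradicts even the Wasserstein bound with rate $1-1/(8\sqrt\kappa)$.
\end{enumerate}
\end{proposition}

Thus, for general oracles, the term $\eta^{-2}$ in Proposition \ref{prop:acc}(ii) has the right order, and the exponent $1/4$ cannot be increased while keeping acceleration.

The noise in (ii) depends on the query point, as \textbf{(H1)--(H2)} permit, and is not a strictly stationary sequence. We do not settle whether, for strictly stationary noise, \eqref{eq:one} alone implies the inequality between the two outer terms of \eqref{eq:claim}.

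\section{Conclusion}

ASG needs two steps to randomize its state. Once this is taken into account, the Wasserstein bound of \cite{CGZ} follows with its original constants from the deterministic Lyapunov inequality and a comparison of two densities. A one-step hypothesis also suffices, at the cost of squaring its overlap parameter, and for general oracles this cost cannot be avoided.

\appendix

\section{Proofs of Results in Sections \ref{sec:prelim} and \ref{sec:quad}}\label{app:A}

\begin{proof}[Proof of Theorem \ref{thm:HL}]
Take $w=\nabla f(y)$. Strong convexity bounds the first two terms of $\ell(z)$ by $f(z)-f(y)$. Smoothness bounds the third by $f(y)-f(y-\alpha w)$. The right side of \eqref{eq:lmi} is thus at most $\rho f(x)-f(y-\alpha w)$, which gives $V(T\xi)\le\rho V(\xi)$.

For \eqref{eq:std}, put $z=x-(1-s)x^-$ and $g=y-(1-s)x=(1-s)z+s(sy)$. The left side of \eqref{eq:lmi} is $\frac L2\|g-w/L\|^2-(1-s)\frac L2\|z\|^2$. On both sides, the terms containing $w$ are $-w^Tg+\|w\|^2/(2L)$. For the remaining terms, convexity of $\|\cdot\|^2$ and $Ls^2=\mu$ give
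\[
\tfrac L2\|g\|^2-(1-s)\tfrac L2\|z\|^2\le s\tfrac\mu2\|y\|^2
\le(1-s)\tfrac\mu2\|x-y\|^2+s\tfrac\mu2\|y\|^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
By \eqref{eq:coercive}, $S$ is positive definite. As in \cite{CGZ}, run two copies of ASG with the same noise. Their difference $v$ becomes $Tv$ after one step, and $\|Tv\|_S^2\le\rho\|v\|_S^2$ by Theorem \ref{thm:HL}. So $\cP$ is a $\sqrt\rho$-contraction for $\W_{2,S}$ on the probability measures with finite second moment. This space is complete \cite[Theorem 6.18]{Vil}, and $\cP$ preserves it because the noise has finite variance. Banach's fixed point theorem gives $\pi$ and the bound. In particular $\cP^k\delta_\xi\to\pi$ weakly for every $\xi$. By dominated convergence, any stationary $\pi'=\cP^k\pi'$ equals $\pi$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:main}}

\subsection{Proofs of Results in Section \ref{sec:positive}}

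The gradient $\nabla_1V$ of $V$ in its first coordinate is $2c$-Lipschitz in that coordinate. Together with Theorem \ref{thm:HL}, this gives
\begin{equation}\label{eq:smooth}
V\big(T\xi+(e,0)\big)\le\rho V(\xi)+e^T\nabla_1V(T\xi)+c\|e\|^2\qquad(e\in\R^d).
\end{equation}
Setting $e=-\alpha\varepsilon_{k+1}$ and taking the expectation given $\xi_k=\xi$, we obtain the drift estimate
\begin{equation}\label{eq:drift}
\cP V\le\rho V+K .
\end{equation}

\begin{lemma}\label{lem:contract}
Suppose $R>2K/(1-\rho)$ and $\omega(R)\ge2\eta$, and let $\lambda=1-\bar\eta$. For probability measures $\nu,\nu'$ that integrate $V$,
\[
d_\psi(\cP^2\nu,\cP^2\nu')\le\lambda^2d_\psi(\nu,\nu').
\]
\end{lemma}

\begin{proof}
Fix $\xi,\xi'$ and put $u=\psi V(\xi)+\psi V(\xi')$. We have $\cP^2V\le\rho^2V+(1+\rho)K$ and $2\psi K=\eta$. The identity $|a-b|=a+b-2\min(a,b)$ therefore gives
\begin{align*}
D(\xi,\xi')&:=\int(1+\psi V(\zeta))\,|q(\xi,\zeta)-q(\xi',\zeta)|\,d\zeta\\
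&\le2+\rho^2u+(1+\rho)\eta-4\eta\,\mathbf 1_{\{u\le\psi R\}} .
\end{align*}
If $u\le\psi R$, this is at most $2(1-\eta)+\rho^2u\le\lambda^2(2+u)$, because $\lambda\ge1-\eta/2$ and $\lambda\ge\rho$. If $u>\psi R$, the bound equals $(2+u)\big(1-(1+\rho)r(u)\big)$, where
\[
r(u):=\frac{(1-\rho)u-\eta}{2+u}\ \ge\ r(\psi R)=\Big(1-\rho-\frac{2K}R\Big)\frac{R\eta}{4K+R\eta}\ \ge\ 2\bar\eta>0,
\]
since $r$ is increasing. As $1-2\bar\eta\le\lambda^2$, we have $D\le\lambda^2(2+u)$ in both cases.

For $\nu\ne\nu'$, write $\nu-\nu'=t(\nu_+-\nu_-)$ with $t>0$ and mutually singular probability measures $\nu_\pm$. The triangle inequality gives
\[
d_\psi(\cP^2\nu,\cP^2\nu')\le t\iint D\,d\nu_+d\nu_-
\le\lambda^2\,t\iint(2+u)\,d\nu_+d\nu_-=\lambda^2d_\psi(\nu,\nu').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Choose any $R>2K/(1-\rho)$ and take $\eta=\omega(R)/2$. The probability measures that integrate $V$ are complete under the weighted total variation distance $d_\psi$, and $\cP$ preserves them by \eqref{eq:drift}. By Lemma \ref{lem:contract}, $\cP^2$ has a unique fixed point $\pi$ among them. Since $\cP\pi$ is also fixed by $\cP^2$, we have $\cP\pi=\pi$. For every $\xi$, $\cP^{2k}\delta_\xi\to\pi$ in total variation. By dominated convergence, any stationary $\pi'=\cP^{2k}\pi'$ equals $\pi$. The two bounds follow by integrating and iterating \eqref{eq:drift}, since $f(x_k)\le V(\xi_k)$.

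(ii) For even $k$, the lemma gives $d_\psi(\nu_k,\pi)\le\lambda^kd_\psi(\nu_0,\pi)$. By \eqref{eq:drift}, $\cP(1+\psi V)\le(1+\eta/2)(1+\psi V)$, so one further step multiplies $d_\psi$ by at most $1+\eta/2$. Since $\eta\le\omega(R)/2\le1/2$, this factor is at most $2-\eta\le2\lambda$. Hence $d_\psi(\nu_k,\pi)\le2\lambda^kd_\psi(\nu_0,\pi)$ for all $k$.

By \eqref{eq:coercive}, $1+\psi V(\xi)\ge c_0(1+\|\xi\|^2)\ge2c_0\|\xi\|$. Couple $\nu_k$ and $\pi$ by leaving their common mass in place and pairing the rest independently. This gives
\[
\W_1(\nu_k,\pi)\le\int\|\xi\|\,d|\nu_k-\pi|\le(2c_0)^{-1}d_\psi(\nu_k,\pi).
\]

(iii) By \eqref{eq:one}, a multiple $h$ of $p(0,x)\mathbf 1_{\{\|x\|\le M\}}$ satisfies $\int h=\eta$ and $p(\xi,\cdot)\ge h$ whenever $V(\xi)\le R$. Adding \eqref{eq:smooth} for $e$ and $-e$, and using $V\ge0$, we get
\[
V\big(T\xi+(e,0)\big)\le2V(\xi)+2c\|e\|^2 .
\]
Let $\xi=(x_0,x_{-1})$ have $V(\xi)\le R/4$, and put $B_\xi=\{x_1:V(x_1,x_0)>R\}$. A step from $\xi$ can land in $B_\xi$ only if $c\alpha^2\|\varepsilon_1\|^2>R/4$. Markov's inequality gives
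\[
\int_{B_\xi}h\le\int_{B_\xi}p(\xi,x_1)\,dx_1\le4K/R .
\]
For $x_1\notin B_\xi$, both steps start in $\{V\le R\}$, so $q(\xi,(x_2,x_1))\ge h(x_1)h(x_2)$. Given two such states $\xi,\xi'$, integrate this common lower bound over $x_1\notin B_\xi\cup B_{\xi'}$ and all $x_2$. The result is at least $(\eta-8K/R)\,\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:acc}]
Here $c=L$, $K=\sigma^2/L$ and $1-\rho=s$, so the first bound is Theorem \ref{thm:main}(i). In case (i) we have $K/R\le s/4$. Hence $R>2K/(1-\rho)$ and
\[
\bar\eta\ge\frac s4\cdot\frac\eta{s+\eta}=\frac1{4\sqrt\kappa+4\eta^{-1}} .
\]
In case (ii) we have $K/R\le s/16\le\eta/16$, so Theorem \ref{thm:main}(iii) gives $\omega(R/4)\ge\eta^2/2$. Now apply case (i) with $(\eta^2/4,R/4)$ in place of $(\eta,R)$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:negative}}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
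(i) The measure $\pi=\cP^2\pi$ has a density on $\R^{2d}$, whereas $\nu_0$ and $\nu_1$ are carried by the null set $\R^d\times\{0\}$. Therefore
\[
d_\psi(\nu_j,\pi)=2+\psi\pi(V)+\psi\nu_j(V)\qquad(j=0,1),
\]
and $\nu_1(V)>0=\nu_0(V)$. For a concrete instance, take $f(x)=\frac L2\|x\|^2$, the parameters \eqref{eq:std}, and i.i.d.\ standard Gaussian noise. Then $x_{k+1}=-\varepsilon_{k+1}/L$, so $p(\xi,x)$ does not depend on $\xi$. For any $\eta$, \eqref{eq:one} holds with $M$ large and $R$ arbitrary. Taking $R$ large gives both $\bar\eta>0$ and $\sigma^2\le RL/(4\sqrt\kappa)$.

(ii) We build a chain that remembers a scale, $10$ or $100$, until two consecutive iterates are small. Let $\phi(x)=\max\{1-|x|,0\}$ and let $\gamma$ be the standard Gaussian density. Choose continuous functions $b:\R\to[\eta,\sqrt\eta]$ and $a:\R\to[10,100]$ with
\[
b(0)=\sqrt\eta,\qquad b(y)=\eta\ \text{ for }|y|\ge2,\qquad
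a(y)=\begin{cases}10,&|y|\le33,\\100,&|y|\ge47.\end{cases}
\]
At the query point $y$, give the noise the density
\begin{equation}\label{eq:mix}
b(y)\phi(x)+\eta^2\gamma(x)+\big(1-b(y)-\eta^2\big)\frac{\phi(x-a(y))+\phi(x+a(y))}2 .
\end{equation}
Call its three components central, Gaussian and outer. The density is positive, jointly continuous and even in $x$, with variance at most $101^2$. Since $x_{k+1}=-\varepsilon_{k+1}$, it also equals $p(\xi,x)$. On $[-1,1]$ we have
\[
p(0,\cdot)=\sqrt\eta\,\phi+\eta^2\gamma,\qquad p(\xi,\cdot)\ge\eta\phi+\eta^2\gamma\quad\text{for all }\xi .
\]
So \eqref{eq:one} holds with $M=1$ and every $R$.

Start from $(a_0,a_0)$ with $a_0\in\{10,100\}$. Call a state \emph{good} if it lies within $1$, in each coordinate, of a nonzero point of $\{0,\pm a_0\}^2$. At those points,
\[
|y|/a_0\in\{\beta,\ 1,\ 1+\beta,\ 1+2\beta\}\subset[1/2,3],
\]
because $1/2\le\beta<1$. At a good state we thus have $a_0/2-3\le|y|\le3a_0+3$, and so $b(y)=\eta$ and $a(y)=a_0$.

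Generate each step by first selecting a component of \eqref{eq:mix}. The state stays good until the Gaussian component is selected, or the central one is selected twice in a row. The probability that this happens by time $k$ is at most $2k\eta^2$. The probability that it does not happen and step $k$ is central is at most $\eta$. For $k\le1/(10\eta^2)$, it follows that
\[
\mathbb P\big(\,\big||x_k|-a_0\big|\le1\big)\ge1-2k\eta^2-\eta\ge0.7 .
\]
Under any coupling of the chains with $a_0=10$ and $a_0=100$, the $k$-th iterates are then at least $88$ apart with probability at least $0.4$. The two laws are at $\W_1$-distance more than $34$, so one of them is at distance at least $17$ from $\pi$.

Finally, take $\eta=\kappa^{-1/2}$ and $R\ge4\sqrt\kappa\,\sigma^2$, so that $\psi=1/(2\sqrt\kappa\,\sigma^2)$. We have $V(\xi_0)\le\sigma^2$ and $\pi(V)\le\sqrt\kappa\,\sigma^2$, hence $d_\psi(\delta_{\xi_0},\pi)\le3$. The matrix defining $\hat c_0$ has determinant at least $1/(9\kappa)$ and trace at most $3/2$, so $c_0^{-1}=O(\kappa^{3/2})$. At $k=\lfloor\kappa/10\rfloor$, the asserted bound on $\W_1$ is therefore $O(\kappa^{3/2}e^{-\sqrt\kappa/80})$. This is less than $17$ for large $\kappa$.
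\end{proof}

\end{document}
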